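# A Short Proof of an Explicit Convergence Rate for Nesterov's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safavi, Joshi, França and Bento (2018) showed that Nesterov's accelerated method (NAM), with step size $1/L$ and a suitable momentum, converges at the rate $(1-\sqrt{2\kappa-1}/\kappa)^{1/2}$ on smooth strongly convex functions with condition number $\kappa$. Their proof rests on the theory of integral quadratic constraints (IQC) and on the symbolic verification of a $4\times4$ matrix inequality. We prove the same theorem in about a page, from first principles and without matrices. Our Lyapunov function is a sum of three nonnegative terms. Its decrease follows from a textbook inequality for smooth convex functions and one use of $2\langle w,v\rangle\le\|w\|^2+\|v\|^2$. The parameters, the function class and the rate are unchanged, and the constant in the bound becomes explicit.

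## I. Introduction

We study the unconstrained problem

$$
\min_{x\in\mathbb R^p} f(x) \tag{1}
$$

for the following class of objectives.

**Assumption 1.** The function $f:\mathbb R^p\to\mathbb R$ is differentiable, and there are constants $0<m\le L$ such that

$$
m\|x-y\|^2\le\langle\nabla f(x)-\nabla f(y),\,x-y\rangle\le L\|x-y\|^2\qquad\text{for all }x,y\in\mathbb R^p .
$$

We write $f\in S_p(m,L)$ and $\kappa=L/m$, and we denote the unique minimizer by $x_*$.

**Algorithm 1** (NAM with step size $\alpha$ and momentum $\beta$). Starting from arbitrary $x_0,x_1\in\mathbb R^p$, compute for $t\ge1$

$$
y_t=x_t+\beta(x_t-x_{t-1}),\qquad x_{t+1}=y_t-\alpha\nabla f(y_t).
$$

We say that NAM has rate $\tau$ if $\|x_t-x_*\|=O(\tau^t)$. Nesterov's analysis [2] takes $\alpha=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and gives $\tau^2=1-1/\sqrt\kappa$. Lessard, Recht and Packard [3] found better rates numerically, by using IQC to reduce the question to a semidefinite program (SDP). Safavi et al. [1] then found a closed-form solution of this SDP, with

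$$
\alpha=\frac1L,\qquad
\beta=\frac{2\kappa-\sqrt{2\kappa-1}-1}{2\left(\kappa+\sqrt{2\kappa-1}\right)},\qquad
\tau=\sqrt{1-\frac{\sqrt{2\kappa-1}}{\kappa}} . \tag{2}
$$

The proof in [1] starts from the IQC convergence theorem of [3] and a $3\times3$ matrix $P$ found through numerical experiments. A Schur complement computation with a pseudoinverse shows that the required $4\times4$ matrix inequality holds when $\tau^2$ solves a cubic equation. The root is then optimized over $\beta$, and $P\succ0$ is checked by Sylvester's criterion.

Our contribution is a proof of the rate (2) that needs none of these steps. When $\alpha=1/L$, the one inequality required of $f$ can be written in terms of three consecutive iterates. Completing one square then separates the newest iterate from the oldest, and what remains telescopes.

## II. Related Work

Short Lyapunov proofs for NAM are given in [4]–[7]. They establish the classical rate $\tau^2=1-1/\sqrt\kappa$, which is weaker than (2) for every $\kappa>1$.

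Dobson, Sanz-Serna and Zygalakis [8] retune $\beta$ and obtain $\tau^2$ close to $1-\sqrt{2/\kappa}$ for large $\kappa$. They work with a matrix inequality, and their rate is defined implicitly by a polynomial equation with side constraints.

For the classical momentum, Gannot [9, Prop. 2.13] derives by frequency-domain methods a bound of the form $\tau^2\approx1-4/(3\sqrt\kappa)$. Pokutta and Stellato [10] determine the exact asymptotic rate for that momentum. They also observe [10, Sec. 3] that, for step size $1/L$, the interpolation inequalities pair the gradient of $f-\frac m2\|\cdot-x_*\|^2$ at $y_t$ with the iterate $x_{t+1}$. We use the same change of variables.

Finally, Theorem 3 below is not new. It is the one-step form of the weighted off-by-one inequality of [3, Lemma 10]. The function $D$ that appears in it has served as a Lyapunov term for other accelerated methods [11]–[13]. We include the proof, so that our argument depends on no outside result. The closest work to ours is [1] itself, which contains the only proof of (2) that we know of. We compare the two proofs in Section V.

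## III. Main Results

We first recall a standard fact, together with its usual proof.

**Theorem 2** ([2, Thm. 2.1.5]). *Let $c>0$, and let $h:\mathbb R^p\to\mathbb R$ be differentiable with $0\le\langle\nabla h(y)-\nabla h(z),y-z\rangle\le c\|y-z\|^2$ for all $y,z$. Then, for all $y,z$,*

$$
h(y)-h(z)\le\langle\nabla h(y),y-z\rangle-\frac1{2c}\|\nabla h(y)-\nabla h(z)\|^2 . \tag{3}
$$

*Proof.* Integrating the hypothesis along segments gives, for every $x$,

$$
h(y)+\langle\nabla h(y),x-y\rangle\le h(x)\le h(z)+\langle\nabla h(z),x-z\rangle+\tfrac c2\|x-z\|^2 .
$$

Take $x=z+(\nabla h(y)-\nabla h(z))/c$. ∎

From now on $\alpha$, $\beta$ and $\tau$ are given by (2). Replacing $f$ by $(f(x_*+\cdot)-f(x_*))/L$ only translates the iterates. We may therefore assume that $L=\alpha=1$, $m=1/\kappa$, $x_*=0$ and $f(0)=0$. Until Theorem 5 we also assume that $\kappa>1$. Set

$$
r=\sqrt{2\kappa-1},\qquad c=1-m,\qquad \omega=\tau^2=1-rm .
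$$

Then $r>1$ and $0<\omega<1$. We need three scalar identities:

$$
\text{(a)}\ \ r\omega=r-2+m,\qquad
\text{(b)}\ \ c^2=\omega(2-\omega),\qquad
\text{(c)}\ \ (r+1)c\beta=r\omega . \tag{4}
$$

Both (a) and (b) restate $mr^2=2-m$. For (c), substitute $\kappa=(r^2+1)/2$ to get

$$
c=\frac{r^2-1}{r^2+1},\qquad \beta=\frac{r(r-1)}{(r+1)^2},\qquad \omega=\frac{(r-1)^2}{r^2+1}.
$$

Define

$$
h(y)=f(y)-\tfrac m2\|y\|^2,\qquad D(y)=c\,h(y)-\tfrac12\|\nabla h(y)\|^2,
$$

and write the gradient step as

$$
y^+=y-\nabla f(y)=cy-\nabla h(y). \tag{5}
$$

The function $h$ satisfies the hypothesis of Theorem 2. Moreover $D(0)=0$ and $0^+=0$. The next theorem contains everything we use about $f$.

**Theorem 3.** *We have $D\ge0$ and, for all $y,z$,*

$$
D(y)-\omega D(z)\le\langle\nabla h(y),\,y^+-\omega z^+\rangle . \tag{6}
$$

*Proof.* Let $u=\nabla h(y)$ and $u'=\nabla h(z)$. Multiply (3) by $c$ and subtract $\frac12\|u\|^2-\frac12\|u'\|^2$ from both sides. By (5), this gives

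$$
D(y)-D(z)\le\langle u,\,cy-cz\rangle-\langle u,\,u-u'\rangle=\langle u,\,y^+-z^+\rangle . \tag{7}
$$

Taking $y=0$ shows that $D\ge0$. To obtain (6), add $\omega$ times (7) to $1-\omega$ times the case $z=0$ of (7). ∎

Next we show that the right-hand side of (6) telescopes along the iterates. For $t\ge1$ let

$$
w_t=cx_t-\omega x_{t-1},\qquad Q_t=\frac r\omega\|w_t\|^2+m\|x_t\|^2 . \tag{8}
$$

By (4b) and (4a), $rc^2/\omega+m=2r-r\omega+m=r+2$. Expanding the square therefore gives

$$
Q_t=(r+2)\|x_t\|^2-2rc\langle x_t,x_{t-1}\rangle+r\omega\|x_{t-1}\|^2 . \tag{9}
$$

**Theorem 4.** *For all $t\ge1$,*

$$
2(r+1)\langle\nabla h(y_t),\,x_{t+1}-\omega x_t\rangle\le\omega Q_t-Q_{t+1}. \tag{10}
$$

*Proof.* By (5), $\nabla h(y_t)=cx_t+c\beta(x_t-x_{t-1})-x_{t+1}$. Multiply by $r+1$, and use (4c) and then (4a) in the form $c+r\omega=r-1$:

$$
(r+1)\nabla h(y_t)=r\,w_t+(r-1)x_t-(r+1)x_{t+1}. \tag{11}
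$$

Let $v=x_{t+1}-\omega x_t$. Since $2\langle w_t,v\rangle\le\|w_t\|^2+\|v\|^2$,

$$
\begin{aligned}
2(r+1)\langle\nabla h(y_t),v\rangle
&\le r\|w_t\|^2+\big\langle rv+2(r-1)x_t-2(r+1)x_{t+1},\;v\big\rangle\\
&= r\|w_t\|^2-\big\langle (r+2)x_{t+1}-(r-m)x_t,\;x_{t+1}-\omega x_t\big\rangle\\
&= r\|w_t\|^2+m\omega\|x_t\|^2-\Big[(r+2)\|x_{t+1}\|^2-2rc\langle x_{t+1},x_t\rangle+r\omega\|x_t\|^2\Big].
\end{aligned}
$$

The two equalities use (4a), which gives $2(r-1)-r\omega=r-m$ and $(r+2)\omega+r-m=2(r-1+\omega)=2rc$. By (8) and (9), the last line equals $\omega Q_t-Q_{t+1}$. ∎

The main theorem follows by combining (6) and (10).

**Theorem 5.** *Let $f\in S_p(m,L)$ with $\kappa=L/m\ge1$, and let $\alpha,\beta,\tau$ be given by (2). Run Algorithm 1 from any $x_0,x_1$, and put $C_0=\sqrt{\|x_1-x_*\|^2+\|x_0-x_*\|^2}$. If $\kappa>1$, then for all $t\ge0$*

$$
\|x_t-x_*\|\le C_0\,C_1\,\tau^t,\qquad C_1=\frac{2\sqrt\kappa\,(2\kappa-1)^{1/4}}{\tau}. \tag{12}
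$$

*If $\kappa=1$, then $\tau=0$ and $x_t=x_*$ for all $t\ge2$.*

*Proof.* Normalize $f$ as above. If $\kappa=1$, then $f(y)=\frac12\|y\|^2$ and every gradient step lands at $0$. Suppose that $\kappa>1$, and for $t\ge2$ define

$$
V_t=2(r+1)D(y_{t-1})+Q_t .
$$

Apply (6) with $y=y_t$ and $z=y_{t-1}$, so that $y^+=x_{t+1}$ and $z^+=x_t$. Together with (10), this gives $V_{t+1}\le\omega V_t$. Since $D\ge0$, it follows from (8) that

$$
m\|x_t\|^2\le V_t\le\omega^{t-2}V_2\qquad(t\ge2). \tag{13}
$$

This proves the rate. For the constant, note that (6) with $z=0$ reads $D(y_1)\le\langle\nabla h(y_1),x_2\rangle$. Hence, by (11) and (9),

$$
\begin{aligned}
V_2&\le 2\big\langle (r-1)x_1-r\omega x_0,\;x_2\big\rangle-r\|x_2\|^2+r\omega\|x_1\|^2\\
&\le \tfrac1r\|(r-1)x_1-r\omega x_0\|^2+r\omega\|x_1\|^2\;\le\;4r\omega\,C_0^2 .
\end{aligned}
$$

The second step maximizes over $x_2$. The last step uses the Cauchy–Schwarz inequality with $(r-1)^2+r^2\omega^2=\omega(r^2+1+r^2\omega)\le3r^2\omega$.

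Now (13) becomes $\|x_t\|^2\le4\kappa r\,C_0^2\,\omega^{t-1}$, which is (12) for $t\ge2$. For $t=0,1$, the bound (12) holds because $C_1\ge C_1\tau\ge1$. ∎

**Remark 6.** In [1] the bound $\|x_t-x_*\|\le C_0C_1\tau^t$ is stated for $\kappa\ge1$, with $C_1$ an unspecified function of $\kappa$. For $\kappa=1$, Theorem 5 gives this bound with $C_1=1$ at every $t\ne1$, reading $0^0=1$. The single case $\kappa=t=1$ must be excluded in any formulation, since there the bound would force the arbitrary starting point $x_1$ to equal $x_*$.

## IV. The Pathway to the Parameters

The proof above is complete and does not depend on this section. Here we show how $\beta$, $\tau$ and $Q_t$ can be found by hand.

Keep $L=\alpha=1$, but leave $\beta>0$ and $\omega\in(0,1)$ free. Theorem 3 holds for every such $\omega$. Along the iterates, the right-hand side of (6) is a quadratic form in $x_{t+1},x_t,x_{t-1}$.

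A telescoping difference of forms in two consecutive iterates cannot contain $\langle x_{t+1},x_{t-1}\rangle$, so we absorb that term into a square. Put $\lambda=\omega/(c\beta)$ and $k=\lambda(c+\omega)/2$. Matching coefficients gives

$$
2\lambda\langle\nabla h(y_t),x_{t+1}-\omega x_t\rangle
=\omega q_t-q_{t+1}-\|x_{t+1}-(k+\omega)x_t+\omega x_{t-1}\|^2-R\|x_t\|^2 ,
$$

where

$$
\begin{aligned}
q_t&=(2\lambda-1)\|x_t\|^2-2k\langle x_t,x_{t-1}\rangle+\omega\|x_{t-1}\|^2,\\
R&=\frac{2\omega(1-\omega)\big(\omega(2-\omega)-c^2\big)}{(c+\omega)^2}-\left(k-\frac{\omega(2+c-\omega)}{c+\omega}\right)^2 .
\end{aligned}
$$

To discard the last term we need $R\ge0$, and this forces $\omega(2-\omega)\ge c^2$. The smallest such $\omega$ is $1-\sqrt{1-c^2}$, which is the value of $\tau^2$ in (2).

At this value $R=-(k-c)^2$, so we must take $k=c$. This means $\beta=\omega(c+\omega)/(2c^2)$, which is the momentum in (2). Then $\lambda=(r+1)/r$ and $Q_t=rq_t$.

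## V. Numerical Example and Discussion

For $\kappa=5$ the constants are $r=3$, $c=0.8$, $\beta=3/8$ and $\omega=0.4$. For comparison, the classical bound on $\tau^2$ is about $0.553$. Here

$$
Q_t=5\|x_t\|^2-4.8\langle x_t,x_{t-1}\rangle+1.2\|x_{t-1}\|^2 ,
$$

and Theorem 4, with the discarded square restored, is the identity

$$
8\langle 1.1x_t-0.3x_{t-1}-x_{t+1},\;x_{t+1}-0.4x_t\rangle
=0.4\,Q_t-Q_{t+1}-3\|x_{t+1}-1.2x_t+0.4x_{t-1}\|^2 .
$$

Our proof uses the same information about $f$ as [1], and the two are related as follows. The dynamical system in [1] has three state variables: $x_t$, $x_{t-1}$ and an auxiliary one. When $\alpha=L=1$, the auxiliary variable is updated to $\nabla f(y_t)-y_t=-x_{t+1}$, so after one step it is redundant. Eliminating it from the quadratic form of the matrix $P$ in [1] leaves $Q_t/(r+1)$.

Thus [1] verifies its inequalities on a larger space than the algorithm visits. The simplification comes from removing the extra variable and writing the remaining form as the two squares in (8). The vector $w_t$ then does two jobs. It makes positivity evident, which replaces Sylvester's criterion. It also collects all the dependence on $x_{t-1}$ in (11), which replaces the Schur complement and the cubic equation.

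## VI. Conclusion and Future Work

We have given an elementary, self-contained proof of the convergence theorem of Safavi et al., for arbitrary starting points and with an explicit constant. The argument relies on $\alpha=1/L$, which makes the point $y_t^+$ in Theorem 3 the next iterate. The numerical results in [1] indicate that longer steps give better rates, and it would be interesting to find an equally short proof in that regime.
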